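\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand\U{\mathcal{U}}
\newcommand\G{\mathcal{G}}
\newcommand\PP{\mathcal{P}}
\newcommand\N{\mathcal{N}}
\newcommand\R{\mathcal{R}}

\begin{document}

\title[Frame Independent Sampling]{A Short Proof of the Reconstruction
Formula and the Error Bound for Frame Independent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $U$ and $G\neq\{0\}$ be the closed spans of two frame sequences in a
Hilbert space $H$, with subspace angle $\varphi_{GU}<\pi/2$. Berger and
Gr\"ochenig showed that a weighted least squares fit of the samples computes
the oblique projection onto $G$ along $P_U(G)^\perp$. For $G\neq H$ its
quasi-optimality constant is $1/\cos(\varphi_{GU})$, and no reconstruction in
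$G$ from the same samples has a smaller one. We give a short proof of these
results, in finite or infinite dimension, that uses no theorem on oblique
projections or on angles between subspaces.
\end{abstract}

\maketitle

\section{Introduction}

An element $f$ of a Hilbert space $H$ is observed through its scalar products
with a frame for a subspace $U$, and it is to be approximated in a second
subspace $G$. Assuming that the angle between $G$ and $U$ is less than
$\pi/2$, Berger and Gr\"ochenig \cite{BG} approximate $f$ by $\PP f$, where
$\PP$ is the projection onto $G$ along $P_U(G)^\perp$. They call this method
\textit{frame independent sampling}. Their main theorems express $\PP f$ in
terms of the samples and show that $\PP$ has the best possible error constant
among reconstructions in $G$. This note gives a simpler proof of these
theorems.

The argument can be seen in $H=\mathbb{R}^3$. Let $U$ be the $x_1x_2$-plane,
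and let $G$ be spanned by $(\cos\varphi,0,\sin\varphi)$, where
$0\leq\varphi<\pi/2$. The error $e=f-\PP f$ lies in $P_U(G)^\perp$, which is
the $x_2x_3$-plane. Each direction in this plane makes an angle of at least
$\pi/2-\varphi$ with $G$. Therefore
\[
\operatorname{dist}(f,G)=\operatorname{dist}(e,G)\geq\|e\|\cos\varphi,
\]
and this is the error bound. The smallest angle occurs for $z=(0,0,1)$, a
vector whose samples all vanish. Any method that reconstructs $0$ correctly
must also return $0$ for $z$. It then commits the error $1$ on a vector at
distance $\cos\varphi$ from $G$, and so it cannot improve on the constant
$1/\cos\varphi$.

Both observations carry over to an arbitrary Hilbert space in a few lines.
Moreover, the existence of $\PP$ needs no separate proof, because the normal
equations of the least squares problem already split $f$ into its two
components.

The earlier treatments \cite{BG,BGM} follow the approach to generalized
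sampling in \cite{AHP} and rest on the theory of oblique projections
\cite{Bu,Sz,Ta}. A geometric treatment of a closely related problem for finite
dimensional $U$ and $G$ is given in \cite{BCD}. In Section \ref{comparison} we
compare these arguments with ours and say where the ingredients come from.

\section{Reconstruction and quasi-optimality}

Let $H$ be a real or complex Hilbert space. We write $P_S$ for the orthogonal
projection onto a closed subspace $S$, and $\R(M)$ and $\N(M)$ for the range
and the kernel of an operator $M$.

Let $\{u_j\}$ be a finite or countable frame for its closed span $U$, the
\textit{sampling space}. Thus for some $A,B>0$
\begin{equation}\label{frame}
A\|u\|^2\leq\sum_j|\langle u,u_j\rangle|^2\leq B\|u\|^2
\quad\text{for all }u\in U.
\end{equation}
Likewise let $\{g_k\}$ be a frame for its closed span $G\neq\{0\}$, the
\textit{reconstruction space}. The two synthesis operators from $\ell^2$ to
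$H$ are
\[
\U c=\sum_jc_ju_j,\qquad \G c=\sum_kc_kg_k,
\]
and $\U^*f=\{\langle f,u_j\rangle\}$ is the sequence of samples of $f$. The
pseudoinverse of $M$ is denoted by $M^\dagger$, and
$(\U^*\U)^{\frac{\dagger}{2}}$ is the positive square root of
$(\U^*\U)^\dagger$; see Section \ref{gramian}.

We use the following two quantities, as in \cite{AHP,BG}.

\begin{defi}
The subspace angle $\varphi_{GU}\in[0,\frac{\pi}{2}]$ and its cosine $\gamma$
are given by
\[
\gamma=\cos(\varphi_{GU})=\inf\{\|P_Ug\|:g\in G,\ \|g\|=1\}.
\]
\end{defi}

\begin{defi}
The quasi-optimality constant $\mu(F)$ of a mapping $F:H\to H$ is the infimum
of the numbers $\alpha>0$ for which
\begin{equation}\label{qo}
\|f-Ff\|\leq\alpha\|f-P_Gf\|\quad\text{for all }f\in H.
\end{equation}
\end{defi}

We prove the following results, which correspond to
\cite[Theorems 2.6, 2.7 and 2.8]{BG}.

\begin{thm}\label{formula}
Let $\gamma>0$. Then $H$ is the direct sum of $G$ and $P_U(G)^\perp$. The
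projection $\PP$ with range $G$ and kernel $P_U(G)^\perp$ is bounded, the
operator $(\U^*\U)^{\frac{\dagger}{2}}\U^*\G$ has closed range, and
\begin{equation}\label{P}
\PP=\G\left((\U^*\U)^{\frac{\dagger}{2}}\U^*\G\right)^\dagger
(\U^*\U)^{\frac{\dagger}{2}}\U^*.
\end{equation}
In other words, $\PP f=\G\hat c$, where $\hat c$ has the least norm among the
minimizers of
\begin{equation}\label{ls}
c\mapsto\big\|(\U^*\U)^{\frac{\dagger}{2}}\U^*f
-(\U^*\U)^{\frac{\dagger}{2}}\U^*\G c\big\|.
\end{equation}
\end{thm}

\begin{thm}\label{error}
Let $\gamma>0$. Then $\|\PP\|=1/\gamma$, and
\begin{equation}\label{bound}
\|f-P_Gf\|\leq\|f-\PP f\|\leq\frac{1}{\gamma}\|f-P_Gf\|
\quad\text{for all }f\in H.
\end{equation}
If $G\neq H$, the constant is sharp, that is, $\mu(\PP)=1/\gamma$.
\end{thm}

\begin{thm}\label{optimal}
Let $\gamma>0$. Let $Q:\R(\U^*)\to H$ be any mapping, linear or not, such that
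$F=Q\U^*$ satisfies \eqref{qo} for some $\alpha>0$. If
\begin{equation}\label{proviso}
U\neq H\qquad\text{or}\qquad F(H)\subset G\neq H,
\end{equation}
then $\alpha\geq1/\gamma=\mu(\PP)$.
\end{thm}

The condition $G\neq H$ and condition \eqref{proviso} are not written out in
\cite{BG}, but they cannot be dropped. If $G=H$, then $\PP=I$ and all three
terms in \eqref{bound} vanish, so that every constant works. If $U=H\neq G$,
then $\mu(\PP)=1$. In this case the samples determine $f$, so $F=I$ has the
form $Q\U^*$, and it satisfies \eqref{qo} for every $\alpha>0$. For $G\neq H$,
condition \eqref{proviso} admits every reconstruction with values in $G$, which
is the class considered in \cite[Definitions 2.1 and 2.2]{BG}.

\section{Two estimates in Hilbert space}

The lemmas of this section are the two observations of the introduction. They
do not involve the frames.

\begin{lem}\label{upper}
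If $g\in G$ and $e\in P_U(G)^\perp$, then
\[
\|g+e\|\geq\gamma\max\{\|g\|,\|e\|\}.
\]
\end{lem}

\begin{proof}
Put $\sigma=\sqrt{1-\gamma^2}$. By the Pythagorean theorem
$\|g-P_Ug\|\leq\sigma\|g\|$. Since $e\perp P_Ug$, we have
\begin{equation}\label{cs}
|\langle e,g\rangle|=|\langle e,g-P_Ug\rangle|\leq\sigma\|e\|\|g\|.
\end{equation}
Hence
\[
\|g+e\|^2\geq\|g\|^2-2\sigma\|g\|\|e\|+\|e\|^2
=(\|g\|-\sigma\|e\|)^2+\gamma^2\|e\|^2.
\]
The middle expression is thus at least $\gamma^2\|e\|^2$. It is symmetric in
$\|g\|$ and $\|e\|$, so it is also at least $\gamma^2\|g\|^2$.
\end{proof}

\begin{lem}\label{lower}
If a mapping $F:H\to H$ is constant on $U^\perp$ and satisfies \eqref{qo} and
\eqref{proviso}, then $\alpha\gamma\geq1$.
\end{lem}

\begin{proof}
Suppose that $U\neq H$. Taking $f=0$ in \eqref{qo} shows that $F$ vanishes on
$U^\perp$. Write a unit vector $g\in G$ as $g=P_Ug+tz$ with $t\geq0$ and a unit
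vector $z\in U^\perp$ (if $g\in U$, any such $z$ will do). Then
$\langle z,g\rangle=t$, and so $\|z-tg\|^2=1-t^2=\|P_Ug\|^2$. Consequently
\[
1=\|z-Fz\|\leq\alpha\|z-P_Gz\|\leq\alpha\|z-tg\|=\alpha\|P_Ug\|.
\]
Now take the infimum over $g$.

If $U=H$, then $\gamma=1$ and $F(H)\subset G\neq H$. For $f\notin G$ we have
$\|f-Ff\|\geq\|f-P_Gf\|>0$, and therefore $\alpha\geq1$.
\end{proof}

\section{The Gramian and its pseudoinverse}\label{gramian}

We first recall the textbook facts that give \eqref{P} its meaning; see for
instance \cite{Ch}. A bounded operator $M$ with closed range maps
$\N(M)^\perp$ bijectively onto $\R(M)$. The inverse of this bijection, extended
by zero on $\R(M)^\perp$, is the bounded operator $M^\dagger$. Hence
\begin{equation}\label{pinv}
MM^\dagger=P_{\R(M)}.
\end{equation}
The minimizers of $c\mapsto\|d-Mc\|$ form the set $M^\dagger d+\N(M)$, whose
element of least norm is $M^\dagger d$. Recall also that a bounded operator
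that is bounded below on a closed subspace maps it onto a closed subspace.

By \eqref{frame}, the operator $\U\U^*$ is invertible on $U$. Thus $\R(\U)=U$,
and in the same way $\R(\G)=G$. Since $\N(\U^*)=U^\perp$, the Gramian
$K=\U^*\U$ has the range
\begin{equation}\label{range}
\R(K)=\U^*(U)=\R(\U^*),
\end{equation}
which is closed by the lower frame bound. So $K^\dagger$ exists. Like $K$ it is
positive, and it has a positive square root $K^{\frac{\dagger}{2}}$.

\begin{lem}\label{weight}
The operator $L=K^{\frac{\dagger}{2}}\U^*$ satisfies $L^*L=P_U$.
\end{lem}

\begin{proof}
For $f\in H$, the vector $u=L^*Lf=\U K^\dagger\U^*f$ lies in $U$. By
\eqref{pinv} and \eqref{range}, $\U^*u=KK^\dagger\U^*f=\U^*f$. Hence
$f-u\in U^\perp$.
\end{proof}

\section{Proofs}

\noindent\textbf{Proof of Theorem \ref{formula}.}
Put $M=L\G$. By Lemma \ref{weight}, $\|Lh\|=\|P_Uh\|\geq\gamma\|h\|$ for
$h\in G$. Thus $\R(M)=L(G)$ is closed, and $M^\dagger$ exists. Given $f\in H$,
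let
\[
\hat c=M^\dagger Lf,\qquad g=\G\hat c,\qquad e=f-g.
\]
Then $\hat c$ is the minimizer of \eqref{ls} of least norm. By \eqref{pinv},
the residual $Le=Lf-MM^\dagger Lf$ is orthogonal to $L(G)$, so that
\[
\langle e,P_Uh\rangle=\langle Le,Lh\rangle=0\quad\text{for all }h\in G.
\]
We have written $f=g+e$ with $g\in G$ and $e\in P_U(G)^\perp$. Such a
decomposition is unique, because by Lemma \ref{upper} a sum of this kind
vanishes only if both terms do. Hence $\PP$ exists and equals the bounded
operator $\G M^\dagger L$, which is \eqref{P}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{error}.}
We apply Lemma \ref{upper} to the two decompositions
\[
f=\PP f+(f-\PP f),\qquad f-P_Gf=(\PP f-P_Gf)+(f-\PP f).
\]
The first gives $\|\PP\|\leq1/\gamma$, and the second gives the upper estimate
in \eqref{bound}. The lower estimate holds because $\PP f\in G$.

Next, $\PP$ vanishes on $U^\perp\subset P_U(G)^\perp$. For a unit vector
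$g\in G$ this yields $1=\|\PP P_Ug\|\leq\|\PP\|\|P_Ug\|$, and so
$\|\PP\|\geq1/\gamma$. If $G\neq H$, then Lemma \ref{lower} applies to $F=\PP$
and shows that $\mu(\PP)\geq1/\gamma$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{optimal}.}
On $U^\perp$ the mapping $F$ has the constant value $Q(0)$, so
$\alpha\geq1/\gamma$ by Lemma \ref{lower}. Since $\gamma>0$ implies
$G\cap U^\perp=\{0\}$, we have $G\neq H$ in both cases of \eqref{proviso}.
Thus $1/\gamma=\mu(\PP)$ by Theorem \ref{error}. \qed

\section{Comparison with earlier proofs}\label{comparison}

In \cite{BG} the projection is constructed first and compared with the formula
afterwards. The construction and the error bounds use three quoted results: a
criterion for the closedness of a sum of subspaces \cite{Ta}, the boundedness
of the associated projection \cite{Bu}, and the sharp estimate
\cite[Corollary 3.5]{AHP}. The last one depends on the formula for the norm of
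a nontrivial projection $E$ in terms of an angle, and on the identity
$\|E\|=\|I-E\|$; see \cite{Sz}. The weight $(\U^*\U)^{\frac{\dagger}{2}}$ is
handled by functional calculus and the canonical tight frame. Then the range,
the kernel and the square of the right-hand side of \eqref{P} are computed one
by one. The later paper of Berger, Gr\"ochenig and Matz organizes the material
around a single theorem on least squares \cite[Theorem 3.1]{BGM}. It keeps the
three quoted results \cite[Lemma 2.4]{BGM}, and the proof of that theorem again
contains a separate existence argument and the three computations.

None of these steps occurs above. The normal equations give the existence of
$\PP$ and its formula together. The single inequality \eqref{cs} gives the
directness of the sum, the bound for $\|\PP\|$ and the error bound. One test
vector gives both sharpness and optimality. About the square root we use only
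that it is self-adjoint with square $K^\dagger$.

Binev, Cohen, Dahmen, DeVore, Petrova and Wojtaszczyk \cite[Section 2]{BCD}
also argue directly by orthogonality. For finite dimensional $U$ and $G$ they
study the reconstruction $\PP f+P_U(f-\PP f)$, which may lie outside $G$, and
prove that it is optimal among all mappings, linear or not. Their proof
determines the smallest ball containing all vectors that have given samples and
lie within a given distance of $G$, which is finer information than we obtain.
Their constant arises as the supremum of $\|z\|/\|z-P_Gz\|$ over nonzero
$z\in U^\perp$, and a separate duality identity converts it to $1/\gamma$. A
short proof of the duality of angles, based like Lemma \ref{upper} on the
Cauchy--Schwarz inequality and the Pythagorean theorem, was recently given by
Bauschke, Khan and Moursi \cite{BKM}. Our argument needs neither the smallest
ball nor a duality theorem, since both lemmas start from the definition of
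$\gamma$.

The individual devices are known, and the contribution of this note is the
short route through them. Lemma \ref{weight} is the classical formula
$P_U=\U(\U^*\U)^\dagger\U^*$, which is also used in \cite{BG}. The description
of $\PP f$ by normal equations appears in \cite[Theorem 6.1]{BG}, where it is
derived from the existence of $\PP$, and in a frame-free setting in
\cite[Section IV-B]{KGMT}. Passing from a strengthened Cauchy--Schwarz
inequality such as \eqref{cs} to a lower bound for $\|g+e\|$ is standard in the
study of angles between subspaces. The subtraction of $P_Ug$ in \eqref{cs} is
the use of Galerkin orthogonality familiar from the Aubin--Nitsche argument.
Finally, testing a reconstruction on vectors with vanishing samples is the
usual null space argument of optimal recovery and compressed sensing; see
\cite{BCD,CDD}.

\end{document}
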